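# Noise-Free Half-Duplex Relay Cascades at Finite Block Length: A Logarithmic Gap to Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A source communicates with a sink through $m$ noise-free half-duplex relays, each of which has $q$ transmission symbols. The capacity $C$ of this cascade is known. We study the largest number $M(n)$ of messages that can be delivered in a total of $n$ channel uses. For all fixed $m,q\ge1$, we show that $nC-\ln M(n)$ has exact order $\ln n$. Under an explicit condition on $(m,q)$,
$$\ln M(n)=nC-\gamma\ln n+O(\ln\ln n)$$
with an explicit constant $\gamma$. If the condition fails, the coefficient of the loss is strictly larger than $\gamma$. The condition always holds for one relay. In the ternary model, numerical evaluation shows that it holds for up to four relays and fails for five. For every $q$, the lower and upper limits of $(nC-\ln M(n))/\ln n$ tend to $3/2$ as the number of relays grows.

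## I. Introduction

A half-duplex relay cannot listen while it transmits, but its choice of transmission slots can carry information. This paper asks how many messages a cascade of such relays can deliver before a deadline.

Codes for deterministic relay channels were studied by Vanroose and van der Meulen [3], and Kramer [4] pointed out the gain from data-dependent schedules. The main theorem of Lutz, Hausl and Kötter [1] gives the zero-error capacity of a noise-free cascade as
$$C=\max_{p(x_0,\dots,x_m)}\min\{H(Y_1|X_1),\dots,H(Y_m|X_m),H(Y_{m+1})\}.$$
The journal version [2] treats $q$ transmission symbols and finds the limit $C_\infty=\ln\frac{1+\sqrt{4q+1}}2$ for long cascades. Two-source problems are solved in [5]. Kschischang and Lutz [6] achieve $C_\infty$ by constrained coding and symbol forwarding.

These results determine $\ln M(n)$ up to $o(n)$. The scheme of [1], [2] spends $m$ blocks filling the cascade and loses a logarithmic term in each block. Balancing the two losses gives only $nC-\ln M(n)=O(\sqrt{n\ln n})$. Second-order bounds for a different model, the Gaussian degraded relay channel, are due to Fong and Tan [7].

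We sharpen the theorem of [1], [2] in both directions. A new code reduces the loss to $O(\ln n)$, and a new converse shows that no code does better in order. We characterize exactly when the coefficient in the converse is attained, and we show that the coefficient approaches $3/2$ for long cascades. For a fixed cascade that violates our condition, the exact coefficient remains open.

Two ideas are borrowed. Random relay maps, analyzed according to which nodes can distinguish two messages, appear in [8]. A ballot probability of order $n^{-3/2}$ is also the origin of Bramson's logarithmic correction in branching processes [9], [10].

*Notation:* Logarithms are natural and $\ell=\ln n$. We write $x_i^t=(x_{i,1},\dots,x_{i,t})$, and $\varphi$ is the standard normal density. Unless stated otherwise, $m$ and $q$ are fixed, $n$ is large, and implied constants do not depend on $n$.

## II. Network Model

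Node $0$ is the source, nodes $1,\dots,m$ are relays, and node $m+1$ is the sink. The input alphabet is $\{0,\dots,q-1,\mathrm N\}$, where $\mathrm N$ denotes silence. The sink is always silent. Node $i\ge1$ receives
$$Y_i=\begin{cases}X_{i-1},&X_i=\mathrm N,\\ X_i,&X_i\ne\mathrm N.\end{cases}$$
The case $q=2$ is the *ternary* model of [1].

A code of length $n$ assigns a sequence $x_0^n$ to each message and specifies each relay symbol $x_{i,t}$ as a function of $y_i^{t-1}$. Thus $n$ counts all slots, including those needed to fill and empty the cascade. Let $M(n)$ be the largest number of messages that produce distinct sequences $x_m^n$.

In every code, $x_{i+1}^t$ is a function of $x_i^{t-1}$. Node $i$ can therefore stay silent whenever its successor would transmit, and keep running its original rule internally. If all nodes do so, $x_m^n$ is unchanged. Hence it suffices to consider arrays $x=(x_0^n,\dots,x_m^n)$ in which $x_{i,t}=\mathrm N$ whenever $x_{i+1,t}\neq\mathrm N$. We call them *trajectories*.

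The *word* $u_i$ consists of the symbols of $x_i^n$ in the slots where node $i+1$ listens. Let $n_i(t)$ count these slots up to time $t$. Conversely, infinite words $u_0,\dots,u_m$ generate a trajectory. In each slot, proceed from node $m$ to node $0$, and let a node use its next symbol if its successor is silent.

## III. Coding Theorems

For $0<a\le q/(q+1)$, put
$$b(a)=-\ln(1-a),\qquad c(a)=\ln\frac{q(1-a)}a,\qquad h(a)=b(a)+a\,c(a).$$
Then $h'=c$, and $h(a)$ is the entropy of a symbol that equals $\mathrm N$ with probability $1-a$ and is otherwise uniform. Define $C$, $a_i$ and $r_i$ by
$$r_m=1,\qquad r_ih(a_i)=C\ \ (0\le i\le m),\qquad r_{i-1}=1-a_ir_i\ \ (1\le i\le m),\qquad a_0=\frac q{q+1}.\tag{1}$$

This system has a unique solution. To see this, drop the last equation and solve backwards from $i=m$ for small $C$. Since $h(a)$ and $a/h(a)$ increase, we get $a_0>\dots>a_m$, and each $a_i$ increases continuously with $C$. Now raise $C$ until $a_0=q/(q+1)$. Theorem 1 shows in particular that this $C$ is the capacity.

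Write $b_i=b(a_i)$ and $c_i=c(a_i)$, so that $c_0=0$ and $c_i>0$ for $i\ge1$. Let $(\theta_0,\dots,\theta_m)$ be the probability vector with $\theta_ic_i=\theta_{i-1}b_{i-1}$ for $i\ge1$. Put
$$\gamma=\tfrac32(1-\theta_0),\qquad \sigma_i=\sqrt{r_ia_i(1-a_i)},\qquad \sigma=(\sigma_1,\dots,\sigma_m).$$
For $v\in\mathbb R^m$, define linear forms by $K_{m+1}=0$, $\Lambda_0=b_0K_1$ and, for $1\le i\le m$,
$$K_i=v_i-a_iK_{i+1},\qquad \Lambda_i=b_iK_{i+1}-c_iK_i,\qquad \Gamma_i=\Lambda_{i-1}-\Lambda_i .$$
The loss of the best code is $\Delta(n)=nC-\ln M(n)$.

**Theorem 1.** *Fix $m,q\ge1$.*

*(a) We have $\gamma\ln n-O(\ln\ln n)\le\Delta(n)\le O(\ln n)$.*

*(b) If*
$$\Gamma_i(\sigma)\ge0\quad\text{for all }1\le i\le m,\tag{2}$$
*then $\Delta(n)=\gamma\ln n+O(\ln\ln n)$.*

*(c) If (2) fails, then $\liminf_{n\to\infty}\Delta(n)/\ln n>\gamma$.*

*Proof:* Section IV constructs the codes. The lower bounds on $\Delta(n)$ are proved in the Appendix. ∎

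**Example 1 (Single relay).** For $m=1$ we have $\Gamma_1(\sigma)=(b_0+c_1)\sigma_1>0$. So (b) applies for every $q$, with $\gamma=\frac32\,b_0/(b_0+c_1)$.

**Example 2 (Ternary cascades).** Solving (1) numerically for $q=2$ gives the following values.

| $m$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $C$ in bits | 1.1389 | 1.0665 | 1.0400 | 1.0271 | 1.0196 |
| $\gamma$ | 0.60 | 0.91 | 1.10 | 1.22 | 1.30 |
| $\min_i\Gamma_i(\sigma)$ | 1.23 | 0.24 | 0.025 | 0.001 | −0.008 |

Thus (b) applies for $m\le4$, and (c) applies for $m=5$.

**Remark 1.** The network is deterministic, so a code with average error probability $p<1$ has at most $M(n)/(1-p)$ messages. Our results therefore hold for every fixed error probability below one.

**Theorem 2.** *Fix $q\ge1$. As $m\to\infty$, both $\liminf_n\Delta(n)/\ln n$ and $\limsup_n\Delta(n)/\ln n$ tend to $3/2$.*

*Proof:* See the Appendix. ∎

Both directions use the following random walks. Let $Q_i(\mathrm N)=1-a_i$, and let $Q_i$ give mass $a_i/q$ to every other symbol. For a trajectory, define:

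- $e^{-L_i(t)}$, the $Q_i$-product probability of the first $n_i(t)$ symbols of $u_i$;
- $S_i(s)$, equal to $a_is$ minus the number of non-silent symbols among the first $s$ symbols of $u_i$;
- $V(t)=(V_1(t),\dots,V_m(t))$, where $V_i(t)=S_i(n_i(t))$.

Let $Q$ denote the law of independent i.i.d. words with marginals $Q_i$, and also the law of the trajectory they generate. Thus $Q(x)=\exp(-\sum_{i=0}^mL_i(n))$.

**Lemma 1.** *Every trajectory satisfies*
$$n_i(t)=r_it+K_{i+1}(V(t)),\qquad L_i(t)=tC+\Lambda_i(V(t)),\qquad \sum_{i=0}^m\theta_iL_i(t)=tC.\tag{3}$$
*The map $\Gamma=(\Gamma_1,\dots,\Gamma_m)$ is invertible, and $\Gamma^{-1}$ has positive entries.*

*Proof:* Relay $i$ transmits $t-n_{i-1}(t)$ times up to time $t$. Hence $V_i=a_in_i-t+n_{i-1}$, and the first identity follows by downward induction. The second follows from $L_0=b_0n_0$ and $L_i=b_in_i+c_i(t-n_{i-1})$.

By the choice of $\theta$, the sum $\sum_{k<i}\theta_k\Lambda_k$ telescopes to $\theta_ic_iK_i$, and $\sum_{k=0}^m\theta_k\Lambda_k=0$. This gives the third identity. With $\Theta_j=\sum_{k<j}\theta_k$, it also gives $\Lambda_k=\sum_j(\mathbf 1_{k<j}-\Theta_j)\Gamma_j$. Therefore
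$$\theta_ic_iK_i=\sum_{j=1}^m\Theta_{\min(i,j)}\bigl(1-\Theta_{\max(i,j)}\bigr)\Gamma_j.\tag{4}$$
Since $v_i=K_i+a_iK_{i+1}$, the last claim follows. ∎

**Remark 2.** One can read $L_i(t)$ as the information that has left node $i$ by time $t$. In a good code, approximately, $L_0\ge\dots\ge L_m$ at all times, with equality at time $n$. By Lemma 1, every $S_i$ must then stay positive and return to zero, an event of probability about $n^{-3/2}$. Condition (2) says that the ordering is respected when all relays follow the same normalized excursion.

## IV. Coding Strategies

Define nonnegative vectors $\beta$ and $\omega$ by $\Gamma_i(\beta)=\max\{0,-\Gamma_i(\sigma)\}$ and $\Gamma_i(\omega)=1$ for all $i$.

**Proposition 1.** *(I) Under (2), $\Delta(n)\le\gamma\ell+O(\ln\ell)$.*

*(II) For every $\varepsilon>0$ there is a constant $A=A(\varepsilon)$ such that, for all $m$ and $q$,*
$$\limsup_{n\to\infty}\frac{\Delta(n)}{\ell}\le\gamma+\varepsilon+A^2\sum_{i=1}^m\theta_i\Bigl(\frac{\beta_i}{\sigma_i}+\frac{\beta_i^2}{\sigma_i^2}\Bigr).\tag{5}$$

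We prove both parts together. In case (I), where $\beta=0$, set $\varepsilon=0$ and $A=\ell$. In case (II), Lemma 2 supplies $A$. For $1\le i\le m$, put
$$\lambda_i=\frac{A\beta_i+\ell^{-2}\omega_i}{\sigma_i},\qquad \chi_i=\frac32+\varepsilon+\frac{A\lambda_i}2+\frac{\lambda_i^2}4 .$$
Let $\chi_0=0$ and $\bar\chi=\sum_i\theta_i\chi_i$. The numbers $\lambda_i$, $A\lambda_i$ and $\chi_i$ are bounded in $n$. In case (I), $\bar\chi=\gamma+O(1/\ell)$. In both cases it suffices to prove
$$\Delta(n)\le\bar\chi\ell+O(\ln\ell).\tag{6}$$

We first adjust the link rates $R_i=r_ih(a_i)$. Vary $r_0,\dots,r_{m-1}$, keep $a_0$ and $r_m$ fixed, and let $a_i=(1-r_{i-1})/r_i$ for $i\ge1$. The differential $dR_i=b_i\,dr_i-c_i\,dr_{i-1}$ maps onto the hyperplane $\sum\theta_i\,dR_i=0$. So a change of size $O(\ell/n)$ achieves
$$nR_i=nC+(\chi_i-\bar\chi)\ell+o(1).\tag{7}$$

In this section, $a_i,r_i,Q_i,S_i,L_i$ refer to the adjusted values. The first two identities of (3) hold with $tR_i$ in place of $tC$ and with coefficients changed by $O(\ell/n)$. That change contributes $o(1)$, because $V=O(n^{0.6})$ on all trajectories used below.

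### A. A Common Excursion

Let $d(t)=\max\{0,\min(t,n-t)\}$ and $T=\ell^{50}$. Choose $\delta\in[\ell^{-8},2\ell^{-8}]$ and an even integer $B$ with $T(1+\delta)^{B/2}=n/2$. Then $B$ is of order $\ell^9$. Define
$$t_k=T(1+\delta)^k,\quad t_{B-k}=n-t_k\quad(0\le k\le B/2),\qquad T_k=t_k-t_{k-1},\qquad w_k=\ell^{-11}\sqrt{T_k}.$$
Note that $T_k=\delta\min\{d(t_{k-1}),d(t_k)\}\ge\ell^{42}$ and $w_k\ge\ell^{10}$.

A *skeleton* is a vector $z=(z_0,\dots,z_B)$ with $z_0=z_B=0$ and $z_k\in w_k\mathbb Z$ that satisfies the following conditions. With $\xi_k=(z_k-z_{k-1})/\sqrt{T_k}$,
$$-w_k\le z_k\le A\sqrt{d(t_k)},\qquad |\xi_k|\le\ell,\qquad \Bigl|\sum(\xi_k^2-1)\Bigr|\le\frac1\delta .\tag{8}$$
The last condition is imposed separately on $k\le B/2$ and on $k>B/2$. Let $g(z)=\prod_{k=1}^B\ell^{-11}\varphi(\xi_k)$, and let $G$ be the sum of $g(z)$ over all skeletons.

**Lemma 2.** *In case (I), and in case (II) with $A(\varepsilon)$ large enough, $1/G=O(n^{3/2+\varepsilon})$.*

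*Proof:* Let $W$ be a Brownian motion with $W(T)=0$, and round each $W(t_k)$ down to $w_k\mathbb Z$. On the cell of a skeleton, the joint density varies by a factor $\exp O(B\ell^{-10})=1+o(1)$. So $G$ is $1+o(1)$ times the probability that rounding gives a skeleton.

By Gaussian and chi-square tail bounds, the last two conditions of (8) fail with probability smaller than any power of $n$. It therefore suffices to bound from below the probability that
$$-1<W(t)\le A\sqrt{d(t)}\ \text{ at all grid times},\qquad W(n-T)\in[0,1).$$
Without the upper barrier, the reflection principle gives a lower bound of order $n^{-3/2}$. For $A=\ell$, crossing that barrier forces an increment of at least $\ell/2$ standard deviations between some $t_k$ and the nearer endpoint. This event is negligible, which settles case (I).

In case (II), measure time $s$ from $T$ and fix $\kappa\ge2$. Suppose that $1+W$ lies in $[\sqrt s,2\sqrt s]$ at time $s$. By reflection, it stays positive and lies in $[\sqrt{\kappa s},2\sqrt{\kappa s}]$ at time $\kappa s$ with probability at least $2p\kappa^{-1/2}$, where $p\in(0,1)$ is absolute. For $A$ large in terms of $\kappa$, requiring it also to stay below $A\sqrt s$ leaves probability at least $p\kappa^{-1/2}$.

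The first unit of time costs a constant factor. Apply the estimate along $s=1,\kappa,\kappa^2,\dots$, stopping at the last power below $(n-2T)/3$. Killed Brownian transition densities are symmetric, so the same can be done from the other end. By scaling, the killed density joining the two pieces is at least a constant times $n^{-1/2}$. The total is at least a constant times
$$n^{-1/2}\bigl(p\kappa^{-1/2}\bigr)^{2\ell/\ln\kappa}=n^{-3/2-2\ln(1/p)/\ln\kappa}.$$
Now take $\kappa$ large. ∎

Each relay follows the skeleton slightly later than its predecessor. Put
$$s_{i,k}=\bigl\lfloor r_i\bigl(t_k+3i\delta\,d(t_k)\bigr)\bigr\rfloor .$$
Block $k$ of $u_i$ consists of the positions in $(s_{i,k-1},s_{i,k}]$. Let $\mathcal A_i(z)$ be the event that, for $k=1,\dots,B$,
$$\frac{S_i(s_{i,k})-S_i(s_{i,0})}{\sigma_i}-\lambda_i\bigl(\sqrt{d(t_k)}-\sqrt T\bigr)\in[z_k,z_k+w_k).\tag{9}$$
For fixed $i$, these events are disjoint and depend only on the $B$ blocks. Let $g_i(z)=Q(\mathcal A_i(z))$.

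**Lemma 3.** *Uniformly over skeletons, and over all pasts satisfying the earlier conditions, the $k$th condition in (9) has conditional $Q$-probability $(1+O(\ell^{-10}))g_{i,k}(z)$, where $g_{i,k}(z)\ge e^{-O(\ell^2)}$. Moreover,*
$$g_i(z)=(1+o(1))\prod_kg_{i,k}(z)\ge e^{-O(\ell^{11})},\qquad \frac{g(z)}{G\,g_i(z)}=O(n^{\chi_i}).\tag{10}$$

*Proof:* Let $\delta_k=3i\delta$ in the first half and $\delta_k=-3i\delta$ in the second. Put $\zeta_k=\lambda_i(\sqrt{d(t_k)}-\sqrt{d(t_{k-1})})/\sqrt{T_k}$. Stirling's formula for binomial probabilities gives the first claim with
$$g_{i,k}=\frac{\ell^{-11}}{\sqrt{1+\delta_k}}\,\varphi\Bigl(\frac{\xi_k+\zeta_k}{\sqrt{1+\delta_k}}\Bigr).$$
The relative errors are $O(\ell^3/\sqrt{T_k})$ from the normal approximation, $O(1/w_k)$ from counting lattice points, and $O(\ell\cdot\ell^{-11})$ from the positions within the two cells. Multiplying over $k$ gives the first part of (10).

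By (8), the terms of $\ln(g/g_i)$ that do not involve $\zeta_k$ sum to $\frac12\sum\delta_k(1-\xi_k^2)+O(\delta^2B)+o(1)=O(1)$. Hence
$$\ln\frac{g(z)}{g_i(z)}=\sum_k\frac{\xi_k\zeta_k+\zeta_k^2/2}{1+\delta_k}+O(1).$$
In the first half, $\sum\zeta_k^2\le\lambda_i^2\int_T^{n/2}\frac{dt}{4t}\le\lambda_i^2\ell/4$.

The slopes of $\sqrt t$ are positive and decreasing. Summation by parts therefore shows that $\sum_{k\le B/2}\xi_k\zeta_k$ is nondecreasing in each of $z_1,\dots,z_{B/2}$. Replacing these by $A\sqrt{t_k}$ bounds the sum by $A\lambda_i(\ell/4+1)$. The second half is symmetric. Thus $g/g_i=O(n^{A\lambda_i/2+\lambda_i^2/4})$, and Lemma 2 completes the proof. ∎

Define the margin $D(t)=\ell^{-2}\sqrt{d(t)}+\sqrt{\min\{d(t),T\}}$.

**Lemma 4.** *For each skeleton there are events $\mathcal E_i(z)\subset\mathcal A_i(z)$, depending only on $u_i$, with $Q(\mathcal E_i(z))\ge\ell^{-O(1)}g_i(z)$. If they occur for all $1\le i\le m$, then uniformly in $z$ and $t$,*
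$$n_i(t)=r_it+O(1+d(t)^{0.6}),\qquad L_i(n)=nR_i+O(1)\qquad(0\le i\le m),\tag{11}$$
$$L_{i-1}(t)-L_i(t)\ge(\chi_{i-1}-\chi_i)\frac{\ell t}n+\frac{D(t)}2-O(1)\qquad(1\le i\le m).\tag{12}$$

*Proof:* Fix a small $\eta>0$ and then a large constant $\kappa$. Put $f_i=\sigma_i\lambda_i+\omega_i$. The event $\mathcal E_i(z)$ adds three requirements to $\mathcal A_i(z)$:

1. Within block $k$, the walk $S_i$ moves at most $\ell^{3/2}\sqrt{T_k}$ from its starting value.
2. For $s\le s_{i,0}$, we have $|S_i(s)-f_i\sqrt{d(s/r_i)}|\le\eta\sqrt{d(s/r_i)}+\kappa$.
3. For $s_{i,B}\le s\le r_in$, the same holds with $3\eta$ in place of $\eta$.

By Hoeffding's inequality and Lemma 3, requirement 1 fails with probability $o(1)$ given $\mathcal A_i(z)$.

Requirements 2 and 3 confine the walk to a tube over $O(\ln T)$ dyadic ranges of $d$. By Donsker's theorem, on each sufficiently large range a walk starting in the central half of the tube stays inside and ends in the central half with probability bounded below. The constant $\kappa$ covers the remaining bounded range. Requirement 2 and (9) place $S_i(s_{i,B})$ within $(\eta+o(1))\sqrt T$ of $f_i\sqrt T$, which is in the central half of the final tube. The two tubes therefore cost a factor $e^{-O(\ln T)}=\ell^{-O(1)}$.

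Let $z(t)$ interpolate the skeleton linearly and vanish outside $[T,n-T]$. Put
$$F(t)=z(t)\,\sigma+A\sqrt{d(t)}\,\beta+D(t)\,\omega .$$
The errors from the cells, the lag and the motion within blocks are $O(\ell^{3/2}\sqrt{\delta d})=o(D)$. So on $\mathcal E_i(z)$,
$$|S_i(s)-F_i(s/r_i)|\le4\eta D(s/r_i)+O(1)\qquad(0\le s\le r_in).$$

We now show by downward induction on $i$ that
$$|V_i(t)-F_i(t)|\le5\eta D(t)+O(1).\tag{13}$$
Both $F$ and $D$ are $O(1+d^{0.6})$, and $K_{i+1}$ involves only $V_{i+1},\dots,V_m$. The induction hypothesis and (3) thus give $n_i(t)/r_i=t+O(1+d^{0.6})$.

The slope of $z$ is $O(\ell^5/\sqrt d)$ and vanishes for $d<T$. Such a time shift therefore changes $F_i$ and $D$ by $O(1+d^{0.2})$, whereas $D\ge d^{0.46}$ for $d\ge1$. If $n_i(t)>r_in$, then $d(t)$ and the excess are both $O(1)$, and the steps of $S_i$ are bounded. This proves (13). Since $F(n)=0$ and $D(n)=0$, (11) follows as well.

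Finally, (8) and the concavity of $\sqrt d$ on $[0,n]$ give $-o(D)\le z(t)\le A\sqrt d$. By the definitions of $\beta$ and $\omega$, this implies $\Gamma_i(F(t))\ge(1-o(1))D(t)$. For small $\eta$, (12) follows from (3), (7) and (13). ∎

### B. Achievability

*Codebook Construction:* We first give each relay a randomized rule.

- Relay 1 generates $u_1$ symbol by symbol from the mixture $\sum_z\frac{g(z)}G\,Q(\cdot\mid\mathcal A_1(z))$.
- At the start of its block $k$, relay $i\ge2$ reads $z_k$ from the received part of $u_{i-1}$ by means of (9). It generates the block symbol by symbol from $Q$, conditioned on its own $k$th condition in (9). If $z_k$ is not yet available or the condition is impossible, it uses $Q_i$.

Outside their $B$ blocks, all relays use $Q_i$. A relay is silent whenever its successor transmits.

These rules specify a law for $x_{i,t}$ given $(x_{i-1}^{t-1},x_i^{t-1},x_{i+1}^t)$. On histories of probability zero, use $Q_i$. For every $i$, every $t$ and every value of the argument, draw one symbol independently from this law. The resulting tables are the relay codebooks.

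*Encoding:* Relay $i$ knows $x_{i-1}^{t-1}$, since its predecessor was silent in the slots it could not hear. It computes $x_{i+1}^t$ by simulating the later nodes and then consults its table. Call a trajectory *realized* if it agrees with all tables. The source keeps one realized trajectory for each value of $x_m^n$ that occurs, and uses its sequence $x_0^n$ as a codeword.

*Decoding:* The sink identifies the message from $x_m^n$ without error.

*Proof of Proposition 1:* Write the product of the rule probabilities of relay $i$ along $x$, up to time $t$, as $\rho_i(x;t)e^{-L_i(t)}$. Then $P(x)=Q(x)\prod_{i\ge1}\rho_i(x;n)$ is the law of the trajectory when the source uses $Q_0$ and the relays use their randomized rules. Also
$$\Pr(x\text{ realized})=P(x)e^{L_0(n)}.$$

*Good trajectories.* Consider a trajectory generated by words in $\mathcal E_1(z),\dots,\mathcal E_m(z)$. For $d\ge T$ we have $d^{0.6}=o(\delta d)$. By (11), at time $t_k+(3i-\frac52)\delta d(t_k)$, node $i-1$ has finished block $k$ and relay $i\ge2$ has not started it. So $z_k$ is always available, and Lemma 3 gives
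$$\rho_1(x;n)=\frac{g(z)}{G\,g_1(z)},\qquad \rho_i(x;n)=\frac{1+o(1)}{g_i(z)}\quad(i\ge2).\tag{14}$$
By Lemma 4, these trajectories have total $P$-probability at least $\ell^{-O(1)}$ when summed over $z$.

Under $P$, each $1/\rho_i(x;t)$ is a nonnegative supermartingale starting at 1. Deleting the trajectories with some $\rho_i(x;t)<1/n$ thus costs probability at most $m/n$. Let $\mathcal G$ be the remaining set, and let $Z$ count its realized members. By (7) and (11),
$$\mathbb EZ\ge\ell^{-O(1)}e^{nC-\bar\chi\ell}.\tag{15}$$

*Collisions.* Let $Z_2$ count the ordered pairs of realized members of $\mathcal G$ with equal $x_m^n$, including identical pairs. The Cauchy–Schwarz inequality gives $Z^2\le M(n)Z_2$, so $M(n)\ge(\mathbb EZ)^2/\mathbb EZ_2$. In view of (15), inequality (6) follows once we show, for every $x\in\mathcal G$, that
$$\sum_{x'\in\mathcal G:\ x'_m=x_m}\Pr(x'\text{ realized}\mid x\text{ realized})\le\ell^{O(1)}.\tag{16}$$

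Let $\tau_i$ be the length of the common prefix of $x_i^n$ and $x_i'^{\,n}$. For a nonzero term, $\tau_0\le\dots\le\tau_m=n$. Relay $i$ consults the same table entries for $x$ and $x'$ up to time $\tau_i'=\min\{\tau_{i-1}+1,n\}$, and different entries afterwards. The term therefore equals
$$Q(x')\,\exp\Bigl(nR_0+\sum_{i=1}^mL_i(\tau_{i-1})+O(1)\Bigr)\prod_{i=1}^m\frac{\rho_i(x';n)}{\rho_i(x';\tau_i')},\tag{17}$$
where the $L_i$ are evaluated on $x$.

Fix $\tau$. Each word $u_i'$ shares its first $n_i(\tau_i)$ symbols with $u_i$. This event has $Q$-probability $\exp(-\sum_{i=0}^mL_i(\tau_i))$. By (7), (11) and (12), the sum over $x'$ of (17) *without* its last product is at most $e^{\Phi(\tau)}$, where
$$\Phi(\tau)=-\chi_m\ell-\sum_{i=1}^m\Bigl[(\chi_{i-1}-\chi_i)\frac{\ell\,\tau_{i-1}}n+\frac{D(\tau_{i-1})}2\Bigr]+O(1).$$

Suppose first that $d(\tau_i)\ge T/2$ for some $i$. Then $\Phi(\tau)\le-\ell^{25}/4$. The last product in (17) is at most $e^{O(\ell^{11})}$, by (10), (14) and the definition of $\mathcal G$. There are at most $(n+1)^m$ such vectors $\tau$, so together they contribute $o(1)$.

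There remain $O(T^m)$ vectors with $d(\tau_i)<T/2$ for all $i$. Let $j$ be the first index with $\tau_j>n-T/2$. The sum in $\Phi$ telescopes, giving $\Phi(\tau)\le-\chi_j\ell+O(1)$. By (11), the $i$th factor of the last product in (17) equals $\rho_i(x';n)$ for $i\le j$ and equals 1 for $i>j$. If $j=0$, the contribution is therefore $O(1)$.

If $j\ge1$, then $u_j'$ and $u_j$ agree on all $B$ blocks, so $x'$ and $x$ have the same skeleton $z$. Thus $u_i'\in\mathcal A_i(z)$ for $1\le i<j$. For these $i$, the prescribed prefix ends before the first block. By independence, the $Q$-probability above gains the factor $\prod_{1\le i<j}g_i(z)$. By (14) and (10), the contribution is at most
$$O(n^{-\chi_j})\,\frac{g(z)}{G\,g_j(z)}=O(1).$$
Since $T^m=\ell^{O(1)}$, this proves (16). ∎

## V. Appendix

### A. Converse Part of Theorem 1

Take an optimal code with $M=M(n)$ messages, and write $\Delta=\Delta(n)$. Since $\gamma<3/2$, we may assume $\Delta\le2\ell$.

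The sequence $x_i^n$ can be rebuilt slot by slot from $u_i$, and it determines the message. So the words $u_i$ of the different messages form a prefix-free set. For any set $\mathcal W$ of messages, (3) and Hölder's inequality give
$$|\mathcal W|\,e^{-nC}\le\prod_{i=0}^m\Bigl(\sum_{w\in\mathcal W}e^{-L_i(n;w)}\Bigr)^{\theta_i}.\tag{18}$$
The $i$th sum is the probability that an i.i.d. $Q_i$ sequence begins with one of the words $u_i(w)$, $w\in\mathcal W$. In particular it is at most 1, and $\Delta\ge0$.

*Most messages give excursions.* Draw the message uniformly. Let $I_i(t)$ be minus the logarithm of the probability of the observed prefix $x_i^t$, and put $E_i=L_i-I_i$. Since $x_i^{t-1}$ determines $x_{i+1,t}$, the process $e^{-E_i(t)}$ is a nonnegative supermartingale in the filtration of $x_i^t$, starting at 1.

Let $y=\ln(4m+4)$. For each $i$, the event $\min_tE_i(t)<-y$ has probability at most $e^{-y}$. Outside these events, the identity $\sum\theta_iE_i(n)=\Delta$ gives $E_i(n)\le y_i:=(\Delta+y)/\theta_i$. Stopping when $E_i$ first exceeds $y_i+y$ and applying Markov's inequality yields
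$$\Pr\bigl(\max_tE_i(t)>y_i+y,\ E_i(n)\le y_i\bigr)\le e^{-y}.$$
Hence at least $M/2$ messages satisfy $|E_i(t)|=O(\ell)$ for all $i$ and $t$. Call them *regular*.

Since $x_{i-1}^t$ determines $x_i^t$, we have $I_{i-1}(t)\ge I_i(t)$, with equality at $t=n$. A regular message thus satisfies
$$\Gamma_i(V(t))\ge-O(\ell),\qquad|\Gamma_i(V(n))|=O(\ell).\tag{19}$$
By Lemma 1, $V_i(t)\ge-O(\ell)$, $|V_i(n)|=O(\ell)$ and $n_i(n)=r_in+O(\ell)$. So there are numbers $H=O(\ell)$ and $s_i=r_in-O(\ell)$, the same for all regular messages, such that
$$\min_{s\le s_i}S_i(s)\ge-H,\qquad |S_i(s_i)|\le H\qquad(1\le i\le m).\tag{20}$$

*The bound in (a).* Under $Q$, event (20) has probability $O(\ell^3n^{-3/2})$. This is the usual ballot estimate (cf. [10]), obtained by cutting the walk into three independent parts of nearly equal length. The first part must stay above $-H$. The last part, reversed, must stay below $2H$. Given these two, the sum of the middle part must lie in an interval of length $2H$. Each requirement has probability $O(\ell/\sqrt n)$.

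Applying (18) to the regular messages gives
$$\tfrac12e^{-\Delta}\le\bigl(O(\ell^3n^{-3/2})\bigr)^{1-\theta_0},$$
that is, $\Delta\ge\gamma\ell-O(\ln\ell)$.

*The bound in (c).* Suppose $\Gamma_k(\sigma)<0$. Discard the messages for which some word violates $|S_i(s)-S_i(s')|\le\ell\sqrt{|s-s'|}$. By Hoeffding's inequality and (18), only $o(M)$ messages are lost. For the others, (3) gives
$$V_i(t)=S_i(\lfloor r_it\rfloor)+O(\ell^{3/2}t^{1/4}).$$

Let $\mathcal T$ be the set of powers of two in $[n^{1/3},n^{2/3}]$. Its size $J$ is of order $\ell$. Define
$$U_i=\frac1J\sum_{t\in\mathcal T}\frac{S_i(\lfloor r_it\rfloor)}{\sqrt t},$$
and let $\nu$ be the mean length of a standard normal vector in $\mathbb R^3$. By (19), $\Gamma_k(U)\ge-o(1)$, whereas $\Gamma_k(\nu\sigma)<0$. Hence there are a constant $\eta>0$ and an index $i$ such that at least $M/(3m)$ regular messages have $|U_i/\sigma_i-\nu|\ge3\eta$.

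We show that, for this $i$, the first third of the walk now costs $O(\ell n^{-1/2-\kappa})$ for some constant $\kappa>0$. By the Komlós–Major–Tusnády theorem [11], a centered walk with bounded i.i.d. steps can be coupled to a Brownian motion of equal variance so that they differ by $O(\ln n)$ during $n$ steps, except with probability $1/n$. It thus suffices to bound the probability that a standard Brownian motion $W$ satisfies
$$H'+W>0\ \text{ on }[0,n/4],\qquad\Bigl|\frac1J\sum_{t\in\mathcal T}\frac{W(t)}{\sqrt t}-\nu\Bigr|\ge2\eta,$$
where $H'=O(\ell)$.

On survival, $H'+W$ has density $H'/R(n/4)$ with respect to the three-dimensional Bessel process $R=|(H',0,0)+\mathbf W|$, where $\mathbf W$ is a standard Brownian motion in $\mathbb R^3$. Since $\mathbb E R(n/4)^{-2}=O(1/n)$, the Cauchy–Schwarz inequality bounds our probability by
$$O(\ell n^{-1/2})\,\Pr\Bigl(\Bigl|\frac1J\sum_{t\in\mathcal T}\frac{|\mathbf W(t)|}{\sqrt t}-\nu\Bigr|\ge\eta\Bigr)^{1/2}.$$
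The average has mean $\nu$. As a function of the standardized increments of $\mathbf W$, its squared Lipschitz constant is at most
$$J^{-2}\int_0^\infty\Bigl(\sum_{t\in\mathcal T,\ t\ge s}t^{-1/2}\Bigr)^2ds=O(1/J).$$
Gaussian concentration bounds the last probability by a fixed negative power of $n$, as required.

Inequality (18) now gives $\Delta\ge(\gamma+\kappa\min_i\theta_i)\ell-O(\ln\ell)$. ∎

### B. Proof of Theorem 2

In this proof, constants depend only on $q$, and $\asymp$ denotes equality up to such constants. By Theorem 1(a) and (5), it suffices to show that $\theta_0$ and the sum in (5) tend to zero as $m\to\infty$.

*The weights.* The function $h(a)/(1+a)$ has derivative $(c-b)/(1+a)^2$. It has a unique maximum at the point $a_*<a_0$ where $b=c$, and its value there is $C_\infty$. We use the known inequality $C\ge C_\infty$ [2], [6]. From (1),
$$\frac1{h(a_{i-1})}+\frac{a_i}{h(a_i)}=\frac1C\qquad(1\le i\le m).\tag{21}$$
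Since $h(a_m)=C$, the number $a_m$ is bounded away from 0. Since $1/C\le1/C_\infty<(1+a_0)/h(a_0)$, equation (21) keeps $a_1$ bounded away from $a_0$. Thus $b_i,c_i,\sigma_i\asymp1$ for $i\ge1$.

Put $\alpha_i=a_{i-1}-a_i$ and $\mu_i=1/h(a_i)-1/h(a_{i-1})$. Then $\mu_i\asymp\alpha_i$, $\mu_1\asymp1$ and $\mu_m=a_m/C\asymp1$. For $i<m$, subtracting consecutive instances of (21) gives
$$\mu_i=\int_{a_{i+1}}^{a_i}\frac b{h^2}\,da,\qquad\text{while}\qquad\mu_{i+1}=\int_{a_{i+1}}^{a_i}\frac c{h^2}\,da .$$
As $b/c$ increases,
$$\frac{b_{i+1}}{c_{i+1}}\le\frac{\mu_i}{\mu_{i+1}}\le\frac{b_i}{c_i}.\tag{22}$$
Multiply these bounds and compare with $\theta_i/\theta_0=\prod_{k=1}^ib_{k-1}/c_k$. This gives $\theta_i\asymp\theta_0/\alpha_i$. Since $\sum\alpha_i\le1$, we have $\sum1/\alpha_i\ge m^2$, and hence $\theta_0=O(m^{-2})$.

*The inequalities in (2) hold away from the ends.* Let $i\to\infty$ and $m-i\to\infty$. Choose indices $k\le i/2$ and $k'\ge(m+i)/2$ with $\alpha_k,\alpha_{k'}\to0$. By (21),
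$$\frac1{C_\infty}\le\frac{1+a_k}{h(a_k)}=\frac1C+\mu_k\le\frac1{C_\infty}+\mu_k ,$$
and likewise for $k'$. So $a_k,a_{k'}\to a_*$ and $C\to C_\infty$. Monotonicity gives $a_i\to a_*$, and (22) gives $\alpha_i/\alpha_{i-1}\to1$.

Write $K_i=K_i(\sigma)$. Because $a_i\le a_0<1$, the $K_i$ are bounded, and in the present limit they converge to some $K_*>0$. The quotients $\psi_i=(K_i-K_{i+1})/\alpha_i$ satisfy
$$\psi_{i-1}=\frac{\alpha_i}{\alpha_{i-1}}\Bigl(\frac{\sigma_{i-1}-\sigma_i}{\alpha_i}-K_i-a_i\psi_i\Bigr).$$
Since $\sigma_i^2=Ca_i(1-a_i)/h(a_i)$, all coefficients of this affine recursion are bounded, and they converge in the present limit. The starting value $\psi_m$ is bounded. Outside a bounded number of indices at either end, the recursion is a uniform contraction. Therefore $\psi_i$ and $\psi_{i-1}$ converge to the same finite limit.

Direct substitution gives
$$\frac{\Gamma_i(\sigma)}{\alpha_i}=\frac{(b-c)(a_{i-1})-(b-c)(a_i)}{\alpha_i}\,K_i-c_{i-1}\frac{\alpha_{i-1}}{\alpha_i}\psi_{i-1}+b_i\psi_i .$$
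The last two terms cancel in the limit, because $b(a_*)=c(a_*)$. The first tends to $(b-c)'(a_*)K_*>0$. So there is a constant $J_0$ such that $\Gamma_i(\sigma)>0$ whenever $J_0<i<m-J_0$.

*The correction is small.* At most $2J_0+1$ of the numbers $\Gamma_j(\beta)$ are nonzero, and each is $O(1)$. Within distance $J_0$ of either end, (22) gives $\alpha_k\asymp1$ and hence $\theta_k\asymp\theta_0$. Thus $\min\{\Theta_j,1-\Theta_j\}=O(\theta_0)$ whenever $\Gamma_j(\beta)\neq0$.

By (4), $K_i(\beta)=O(\theta_0/\theta_i)$. Since $\theta_{i+1}\asymp\theta_i$, we also have $\beta_i=O(\theta_0/\theta_i)=O(1)$. The sum in (5) is therefore $O(m\theta_0)=O(1/m)$. Letting $m\to\infty$ and then $\varepsilon\to0$ completes the proof. ∎
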